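# A short proof of the convergence order of reverse mode adjoints for explicit Runge-Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits a theorem of Walther on Automatic Differentiation (AD) in optimal control. For a fixed control, the reverse mode of AD applied to an explicit Runge-Kutta method of order $\nu$ approximates the continuous adjoint with order $\nu$. We prove this by regarding one step as a curve in the step size and applying the product rule once. The proof needs no adjoint order conditions, no sensitivity equation and no derivative of the exact flow. It holds for every $\nu\ge1$ and without sign conditions on the weights. We assume that the right-hand side $f$, its Jacobian $f_y$ and the control are of class $C^\nu$, that the cost has a locally Lipschitz gradient, and that the control is interpolated with order $\nu$. A counterexample shows that the assumption on $f_y$, which is implicit in the original paper, cannot be dropped.

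**Keywords** Optimal control · Automatic differentiation · Adjoint equation · Runge-Kutta method · Defect

## 1 Introduction

Many optimal control problems are solved by integrating the state equation numerically and passing the resulting cost to a gradient-based optimizer. The reverse mode of Automatic Differentiation (AD) supplies the exact gradient of this discrete cost [3]. In doing so it produces a discrete adjoint, and one would like to know how well this sequence approximates the solution of the adjoint differential equation.

Walther [9, Theorem 5.1] answered this question for a fixed, suitably interpolated control and smooth data. If an explicit Runge-Kutta method has order $\nu\le4$ and positive weights, then its discrete adjoint converges with order $\nu$. The proof adapts a transformation of Hager [5] and compares two Taylor expansions term by term. For general weights, the order $\min\{2,\nu\}$ is obtained in [9, Theorem 5.2]. The convergence of discrete *optimal* controls is a different question and requires additional order conditions [5].

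Other arguments are known for smooth ODEs. Sandu [6] analyzes the discrete adjoint by means of elementary differentials. The simplest proof we know, and the closest to ours, is that of Tran, Southworth and Leok [8, Proposition 3.3], which restricts neither the order nor the weights. For Runge-Kutta methods it proceeds in three steps. First, discretization commutes with the formation of the sensitivity equation, see Sanz-Serna [7, Theorem 3.2]. Second, the convergence theorem is applied to the enlarged system of state and sensitivity. Third, a discrete and a continuous conservation law transfer the estimate from the sensitivity to the adjoint.

The purpose of this paper is to show that the detour through the sensitivities is unnecessary. We insert one Runge-Kutta step, viewed as a function of the step size, into the state equation. The resulting defect vanishes to order $\nu$ for every starting value, and hence so does its derivative with respect to that value. The product rule then shows that the continuous adjoint satisfies the recursion of the reverse mode up to $\mathcal O(h^{\nu+1})$. The only result about Runge-Kutta methods that we quote is the local error bound for the state equation itself.

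The tools are classical. The defect is standard in local error estimation, see Auzinger, Hofstätter and Koch [1, Section 2]. The principle that local error estimates survive differentiation with respect to the starting value is used there too, and was studied by Garay [2]. Our use of the product rule is the computation behind the conservation law [7, Proposition 3.1], carried out along the numerical step. We claim only the combination of these tools into a direct proof, for which we know no earlier source.

One point about the hypotheses needs care. The statement of [9, Theorem 5.1] lists only $f,u\in C^\nu$. It is subject, however, to the standing assumption in [9, Section 2] that all required derivatives exist, and the remainder in its expansion of the adjoint involves $\nu$ derivatives of $f_y$. We make this requirement explicit and show that the theorem would be false with $f\in C^\nu$ alone.

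Sections 2 and 3 describe the continuous and the discrete problem. Section 4 contains the proof, and Section 5 the counterexample. Conclusions follow in Section 6.

## 2 The continuous problem and its adjoint

We consider the cost $\varphi(y(t_f))$, where the state $y(t)\in\mathbb R^n$ is determined by the control $u(t)\in\mathbb R^m$ through

$$y'(t)=f(y(t),u(t)),\quad t\in[0,t_f],\qquad y(0)=y^0. \tag{1}$$

The control is fixed throughout, and $y$ is assumed to exist on $[0,t_f]$. The adjoint $\lambda$ solves

$$\lambda'(t)=-f_y(y(t),u(t))^T\lambda(t),\qquad \lambda(t_f)=\nabla\varphi(y(t_f))^T. \tag{2}$$

For an integer $\nu\ge1$ we use the following smoothness assumption.

**(S)** The functions $f$, $f_y$ and $u$ are of class $C^\nu$, and $\nabla\varphi$ is locally Lipschitz continuous.

We extend $u$ to a $C^\nu$ function on $\mathbb R$. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm.

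## 3 The discrete problem and its adjoint

Let $h=t_f/(N-1)$ and $t_i=(i-1)h$ for $i=1,\dots,N$. Consider an explicit Runge-Kutta method with $s$ stages, coefficients $a_{jl}$, real weights $b_j$ and nodes $c_j=\sum_{l<j}a_{jl}$. Step $i$ uses interpolated control values $\tilde u_i=(\tilde u_{i1},\dots,\tilde u_{is})$.

**Algorithm 1: Forward sweep.** Set $y_1=y^0$. For $i=1,\dots,N-1$ compute

$$\tilde y_{ij}=y_i+h\sum_{l<j}a_{jl}k_l,\qquad k_j=f(\tilde y_{ij},\tilde u_{ij})\qquad(j=1,\dots,s),$$

$$y_{i+1}=y_i+h\sum_j b_jk_j.$$

**Algorithm 2: Reverse sweep.** Set $\bar y_N=\nabla\varphi(y_N)^T$. For $i=N-1,\dots,1$ compute

$$\bar k_j=hb_j\bar y_{i+1}+h\sum_{l>j}a_{lj}v_l,\qquad v_j=f_y(\tilde y_{ij},\tilde u_{ij})^T\bar k_j\qquad(j=s,\dots,1),$$

$$\bar y_i=\bar y_{i+1}+\sum_j v_j.$$

Algorithm 2 is the recursion [9, Eq. (14)] generated by the reverse mode of AD. Let $F(x,w,h)=\sum_jb_jk_j$ denote the increment of a step with starting value $x$ and stage controls $w=(w_1,\dots,w_s)$. Then the two sweeps read

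$$y_{i+1}=y_i+hF(y_i,\tilde u_i,h),\qquad \bar y_i=\big(I+hF_x(y_i,\tilde u_i,h)\big)^T\bar y_{i+1}. \tag{3}$$

The second formula is the defining property of the reverse mode. To check it directly, note that $K_j=\partial k_j/\partial x$ satisfies

$$K_j=f_y(\tilde y_{ij},\tilde u_{ij})\Big(I+h\sum_{l<j}a_{jl}K_l\Big). \tag{4}$$

Expand $\sum_jK_j^T\bar k_j$ once by (4) and once by the definition of $\bar k_j$. The same double sum appears both times, and cancelling it leaves $\sum_jv_j=h\sum_jb_jK_j^T\bar y_{i+1}$, which gives (3).

Next we specify the two notions of order. With $w(t,h)=(u(t+c_jh))_{j=1}^s$, one step from $(t,x)$ with the exact control is

$$\Psi(t,x,h)=x+hG(t,x,h),\qquad G(t,x,h)=F(x,w(t,h),h).$$

The *method has order $\nu$* if its coefficients satisfy the classical order conditions up to $\nu$. For $\nu\le4$ these are listed in [9, Table 2]. We use them only through their textbook consequence [4, Sections II.2–II.3, Theorem II.3.1]: if $f,u\in C^\nu$ and $z$ solves $z'=f(z,u)$ with $z(t)=x$, then

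$$\Psi(t,x,h)=z(t+h)+\mathcal O(h^{\nu+1})\qquad(h\to0), \tag{5}$$

uniformly for $(t,x)$ in compact sets.

The *interpolation has order $\nu$* if

$$\max_i|\tilde u_i-w(t_i,h)|=\mathcal O(h^\nu). \tag{6}$$

For $u\in C^\nu$ this covers all cases of [9, Table 1]: constant interpolation for $\nu=1$, linear interpolation for $\nu\le2$, and the cubic spline with exact end slopes for $\nu\le4$.

We recall the standard reason. Subtract from the $i$th polynomial piece the Taylor polynomial of $u$ at $t_i$ of degree $\nu-1$. The difference is determined by its nodal values and, for the spline, by $h$ times its nodal slopes. These data are $\mathcal O(h^\nu)$, so the difference is $\mathcal O(h^\nu)$ at $t_i+c_jh$. The bound for the slopes follows from the diagonally dominant system $m_{i-1}+4m_i+m_{i+1}=3(u(t_{i+1})-u(t_{i-1}))/h$, which the spline slopes $m_i$ satisfy exactly and the values $u'(t_i)$ satisfy up to $\mathcal O(h^{\nu-1})$.

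## 4 Convergence of the reverse mode of AD

As $h$ varies, $\Psi(t,x,h)$ traces a curve that nearly solves the state equation. Its *defect* is

$$r(t,x,h)=\partial_h\Psi(t,x,h)-f\big(\Psi(t,x,h),u(t+h)\big). \tag{7}$$

Under (S), the functions $G$ and $G_x$ are of class $C^\nu$, since they are built from $f$, $f_y$ and $u$ by sums, products and compositions. Hence $r$ and $r_x$ are of class $C^{\nu-1}$, and Schwarz's theorem permits the interchanges of $\partial_x$ and $\partial_h$ below.

**Lemma 4.1 (Consistency of the reverse sweep).** *Assume* (S) *and let the method have order $\nu$. Then, as $h\to0$, uniformly for $0\le t\le t+h\le t_f$,*

$$\lambda(t)=\Psi_x(t,y(t),h)^T\lambda(t+h)+\mathcal O(h^{\nu+1}). \tag{8}$$

**Proof:** By (5), the curves $\Psi(t,x,h)$ and $z(t+h)$ have the same derivatives at $h=0$ up to order $\nu$. The second curve has no defect, so $\partial_h^kr(t,x,0)=0$ for $k<\nu$. This holds for every $x$, and therefore

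$$\partial_h^kr_x(t,x,0)=0\qquad\text{for }k<\nu.$$

By (7), $r_x$ is the sum of a $C^\nu$ function and $h$ times the $C^{\nu-1}$ function $\partial_hG_x$. Each summand equals its Taylor polynomial of degree $\nu-1$ in $h$ up to $\mathcal O(h^\nu)$. Thus $r_x=\mathcal O(h^\nu)$, uniformly for $(t,x)$ in compact sets.

Now put $x=y(t)$, and evaluate $y$, $u$ and $\lambda$ at $t+h$. The product rule, (2) and (7) give

$$\partial_h\big(\lambda^T\Psi_x\big)=\lambda^Tr_x+\lambda^T\big[f_y(\Psi,u)-f_y(y,u)\big]\Psi_x. \tag{9}$$

The bracket is $\mathcal O(h^{\nu+1})$ by (5), so the right-hand side is $\mathcal O(h^\nu)$. Integrating from $0$ to $h$ and using $\Psi_x(t,x,0)=I$ yields (8). □

It remains to add up the local errors in the usual way.

**Theorem 4.2 (Order of the discrete adjoint).** *Let $\nu\ge1$ and assume* (S). *Let the explicit Runge-Kutta method and the interpolation of the control both have order $\nu$. Then the results of Algorithms* 1 *and* 2 *satisfy*

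$$\max_{1\le i\le N}\Big(|y_i-y(t_i)|+|\bar y_i-\lambda(t_i)|\Big)=\mathcal O(h^\nu)\qquad(h\to0).$$

**Proof:** Suppose first that $f$ has compact support. Then $f$ and $f_y$ are bounded and Lipschitz continuous. By induction over the stages, using (4), $F$ and $F_x$ have a Lipschitz constant $L$ with respect to $(x,w)$ that is independent of $h\in[0,t_f]$. In particular $|F_x|\le L$.

Put $e_i=y_i-y(t_i)$ and $\bar e_i=\bar y_i-\lambda(t_i)$, and abbreviate

$$P_i=(y_i,\tilde u_i,h),\qquad Q_i=(y(t_i),w(t_i,h),h).$$

By (6), $|P_i-Q_i|\le|e_i|+\mathcal O(h^\nu)$. Subtracting (5) and (8) from the two recursions (3) gives, uniformly in $i$,

$$e_{i+1}=e_i+h\big[F(P_i)-F(Q_i)\big]+\mathcal O(h^{\nu+1}), \tag{10}$$

$$\bar e_i=\big(I+hF_x(P_i)\big)^T\bar e_{i+1}+h\big[F_x(P_i)-F_x(Q_i)\big]^T\lambda(t_{i+1})+\mathcal O(h^{\nu+1}). \tag{11}$$

From (10) we get $|e_{i+1}|\le(1+Lh)|e_i|+\mathcal O(h^{\nu+1})$. Since $e_1=0$, $(1+Lh)^{N-1}\le\exp(Lt_f)$ and $N-1=t_f/h$, it follows that $\max_i|e_i|=\mathcal O(h^\nu)$. Then (11) and the local Lipschitz continuity of $\nabla\varphi$ give

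$$|\bar e_i|\le(1+Lh)|\bar e_{i+1}|+\mathcal O(h^{\nu+1}),\qquad|\bar e_N|=\mathcal O(h^\nu). \tag{12}$$

The same summation, run backwards, yields $\max_i|\bar e_i|=\mathcal O(h^\nu)$.

For general $f$, multiply $f$ by a smooth function of compact support that equals $1$ on an open neighborhood of $\{(y(t),u(t)):0\le t\le t_f\}$. This preserves (S), $y$ and $\lambda$. By the first part, the points $(\tilde y_{ij},\tilde u_{ij})$ of the modified problem lie within $\mathcal O(h)$ of $(y(t_i),u(t_i))$. For small $h$ they are therefore in that neighborhood, and both algorithms give the same results for the modified and the original $f$. □

The proof never divides by a weight and does not depend on the value of $\nu$. Hence, with the standing smoothness assumption of [9] made explicit as (S), Theorem 4.2 contains [9, Theorem 5.1] and raises the order in [9, Theorem 5.2] from $\min\{2,\nu\}$ to $\nu$.

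The argument also asks less of the integrator than the proof through sensitivities. It uses only the form (3), the regularity of $F$ and the estimate (5). For example, it applies unchanged to the first-order method with increment $F=f/(1+h^2|f|^2)$. This method does not commute with the formation of the sensitivity equation, because on the enlarged system its denominator depends on the sensitivity.

## 5 An example concerning smoothness

We now determine what remains true if nothing beyond $f\in C^\nu$ is required of the right-hand side. This section is not needed for the proof of Theorem 4.2.

**Theorem 5.1 (Loss of one order).** *Keep the hypotheses of Theorem* 4.2, *except for $f_y\in C^\nu$.*

(a) *The error $\max_i|\bar y_i-\lambda(t_i)|$ is $\mathcal O(h^{\nu-1})$ if $\nu\ge2$, and it tends to zero if $\nu=1$.*

(b) *For every explicit Runge-Kutta method of order $\nu$ there is a problem with $f\in C^\nu$, $u=0$ and linear $\varphi$ for which $|\bar y_1-\lambda(0)|$ is not $\mathcal O(h^\beta)$ for any $\beta>\nu-1$.*

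**Proof:** (a) For $\nu\ge2$, apply Theorem 4.2 with $\nu-1$ in place of $\nu$. For $\nu=1$, the reduction to compact support and the bound on $e_i$ are unchanged. By (4), $\sum_jb_j=1$ and the uniform continuity of $f_y$, we have $F_x(P_i)=f_y(y(t_i),u(t_i))+o(1)$ uniformly in $i$. Hence (2) gives $\lambda(t_i)=(I+hF_x(P_i))^T\lambda(t_{i+1})+o(h)$. The recursion in (12) then holds with $o(h)$ as its last term, and $\max_i|\bar e_i|\to0$.

(b) Let $X$ be the Banach space of real $1$-periodic $C^{\nu-1}$ functions with norm $\|\alpha\|=\max_{k<\nu}\sup|\alpha^{(k)}|$. For $\alpha\in X$ take $t_f=1$, $y=(\xi,\eta)$, $y^0=0$ and

$$f(y,u)=\Big(1,\ \int_0^\xi\alpha(\tau)\,d\tau\Big)^T,\qquad\varphi(y)=\eta.$$

Then $f\in C^\nu$, and the first component of $\tilde y_{ij}$ is $t_i+c_jh$. By (2) and Algorithm 2, the first component of $\bar y_1-\lambda(0)$ is the quadrature error

$$E_h(\alpha)=h\sum_{i=1}^{N-1}\sum_{j=1}^sb_j\,\alpha(t_i+c_jh)-\int_0^1\alpha(t)\,dt.$$

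This is a bounded linear functional on $X$. Set

$$g(\tau)=\prod_{j=1}^s\sin^2\big(\pi(\tau-c_j)\big),\qquad\alpha_h(t)=h^{\nu-1}g(t/h).$$

Since $1/h$ is a positive integer, $\alpha_h\in X$ and $\|\alpha_h\|\le\|g\|$. The function $\alpha_h$ vanishes at all points $t_i+c_jh$, so $|E_h(\alpha_h)|=h^{\nu-1}\int_0^1g$, and this integral is positive.

Consequently, the norms of the functionals $h^{1-\nu}|\log h|\,E_h$ tend to infinity as $h=1/(N-1)\to0$. By the uniform boundedness principle, their values at some $\alpha\in X$ are unbounded. For this $\alpha$, the error $E_h(\alpha)$ is not $\mathcal O(h^\beta)$ for any $\beta>\nu-1$. □

## 6 Conclusion

For a fixed control, under (S) and with interpolation of order $\nu$, the reverse mode of AD preserves the order $\nu$ of every explicit Runge-Kutta method. The reason is identity (9). It expresses the local error of the reverse sweep through the differentiated defect and the local error of the forward step, both of which are controlled by the order of the forward method. Neither an adjoint Runge-Kutta scheme nor a convergence result for the sensitivities has to be derived. If $f$ is only of class $C^\nu$, the discrete adjoint still converges, but in general with no order greater than $\nu-1$.
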